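\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\algo}{\textsc{Multi-AMS}}
\newcommand{\comp}{\textsc{Comp-AMS}}
\newcommand{\EE}{\mathbb E}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}
\DeclareMathOperator{\sign}{sign}

\title{On Recovering Adaptivity from Compressed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a server that sees only compressed gradients can keep the data-dependent guarantees of adaptive optimization. For Adam, AMSGrad and every other momentum method whose learning rates are computed from squared messages, it cannot: under sign compression with error feedback, their regret can exceed that of full-precision AdaGrad by a factor of order $\sqrt d$, however they are tuned. We then give a server rule, \algo, that recovers adaptivity for every deterministic contractive compressor and leaves the workers unchanged. It keeps one learning rate per dyadic time scale. Our main theorem is a deterministic bound on its regret against the true gradients, which it never observes. Up to logarithmic factors, it pays for the true gradients only at short time scales and for the transmission error only at long ones, with the dividing scale chosen in hindsight for each coordinate. Thus one run, with no knowledge of the compression level, noise, smoothness or heterogeneity, attains the convex rate of tuned error-feedback SGD with linear speedup, and the optimal adversarial regret. The coordinate-wise version attains the leading term of full-precision AdaGrad.
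\end{abstract}

\section{Introduction}

Large models are trained on many machines. In the centralized setting, $n$ workers and a server solve
\begin{equation}\label{eq:opt}
\min_{\theta\in\mathbb R^d} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),
\end{equation}
where worker $i$ can compute stochastic gradients of $f_i$. Two techniques are routinely combined in such systems.

\textbf{Gradient compression.} To save communication, each worker sends a sparsified or quantized gradient. With \emph{error feedback} (EF), it stores what was left out and adds it to the next gradient \cite{seide,stich18,karim}. Individual messages may then be very inaccurate, but their running sum stays close to the running sum of the gradients. For SGD with a tuned learning rate, this suffices.

\textbf{Adaptive optimization.} AdaGrad, Adam and AMSGrad \cite{duchi,mcmahan,adam,reddi} set their learning rates from squared gradients. Their theoretical appeal comes from bounds such as
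\begin{equation}\label{eq:ada}
\sum_{t=1}^T\langle g_t,\theta_t-u\rangle\le \mathcal O\Big(D\sum_{j=1}^d\sqrt{\textstyle\sum_{t}g_{t,j}^2}\Big),\qquad \|u-\theta_1\|_\infty\le D,
\end{equation}
which projected AdaGrad achieves knowing only $D$. This bound adapts to unknown noise and smoothness, and it can improve on SGD by a factor $\sqrt d$.

Li, Karimi and Li \cite{lkl} proposed the simplest combination of the two, \comp. Workers run plain EF and store no moments, and the server applies AMSGrad to the averaged messages. They asked whether compressed averaging can match the full-precision method, as it does for SGD, and gave an $\mathcal O(1/\sqrt{nT})$ non-convex rate. That rate is polynomial in $1/\epsilon$, where $\epsilon$ is the stabilizer, and it requires a learning rate of order $\epsilon$. It therefore leaves open whether the \emph{adaptivity} survives. The difficulty is that EF preserves sums, while adaptive methods rely on squares.

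\textbf{Our contributions.} We keep the workers of \comp\ and study what the server can achieve.
\begin{itemize}
\item We show that squared messages are not enough. With the Block-Sign compressor used in \cite{lkl}, there is one random instance on which every server of Adam type has regret at least $\sqrt{(d-2)T}$, while \eqref{eq:ada} is $\mathcal O(\sqrt T)$ (Theorem~\ref{thm:sep}).
\item We propose \algo\ and prove a regret bound that holds for every pair of true and received sequences, and for all time scales at once (Theorem~\ref{thm:main}). It makes no assumption on how the two sequences are related. On the instance above it gives $\tO(\sqrt T)$.
\item We derive data-dependent guarantees for distributed training with any deterministic contractive compressor. They cover adversarial, smooth, non-smooth and non-convex problems, and they depend on $1/\epsilon$ only logarithmically. To our knowledge, these are the first guarantees of AdaGrad type at this level of generality in the compressor.
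\end{itemize}

\section{Related Work}

\subsection{Distributed Optimization with Compressed Gradients}

The standard rates of distributed EF-SGD \cite{sk,stich20} use a learning rate that depends on the smoothness, the noise, the heterogeneity and the compression level. Accelerated rates are available with modified workers \cite{gao}. Sadiev et al.\ \cite{sadiev} use normalization, momentum and preset schedules to dispense with the smoothness constant. In the online setting, Yang, Li and Zhang \cite{yang} obtain the optimal worst-case regret $\mathcal O(\sqrt{T/\delta})$ for compression ratio $\delta$.

Compressed variants of Adam include \cite{qadam,onebit,lkl,cdadam,micro}. Their analyses recover rates of SGD type, with constants that are polynomial in the inverse of a lower bound on the preconditioner. They do not give bounds of the form \eqref{eq:ada}.

\subsection{Adaptive Optimization with Inexact Gradients}

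Full-precision AdaGrad adapts to smoothness and noise \cite{levy}, also coordinate by coordinate \cite{liu}. Dorfman and Levy \cite{dorfman} combine it with randomized geometric batch sizes to adapt to the mixing time of Markovian data. Regret bounds under corrupted gradients \cite{zc} charge for every corrupted round, and EF corrupts all rounds. Lu, Meng and De Sa \cite{lu} analyze tuned SGD through gradient errors averaged over windows.

Several of our ingredients are classical. Squared window sums are the batch-means estimator of a long-run variance \cite{flegal}. Comparing time scales to separate a path from observation noise is used in volatility estimation \cite{zma}. Momentum buffers with several time scales appear in \cite{aggmo}. What is new here is the rule that couples the learning rates of different scales, and the inequality it yields.

\section{Multi-Scale Adaptive Optimization}

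\subsection{Gradient Compressors and Window Sums}

\begin{assumption}\label{ass:q}
There is $q\in[0,1)$ such that the compressor $\mathcal C:\mathbb R^d\to\mathbb R^d$ satisfies $\|\mathcal C(x)-x\|\le q\|x\|$ for all $x$. We write $\tau=q/(1-q)$.
\end{assumption}

Top-$k$ satisfies this with $q^2=1-k/d$. Block-Sign with one block, $\mathcal C(x)=\sign(x)\|x\|_1/d$, satisfies it with $q^2=1-1/d$. In terms of $\delta=1-q^2$, we have $1+\tau=\Theta(1/\delta)$.

Worker $i$ starts from $e_{1,i}=0$. In round $t$ it computes a gradient $g_{t,i}$ at $\theta_t$, sends $\tilde g_{t,i}=\mathcal C(g_{t,i}+e_{t,i})$, and keeps $e_{t+1,i}=e_{t,i}+g_{t,i}-\tilde g_{t,i}$. With bars denoting averages over workers, the server receives
\begin{equation}\label{eq:h}
h_t:=\frac1n\sum_{i=1}^n\tilde g_{t,i}=\bar g_t+\bar e_t-\bar e_{t+1}.
\end{equation}
Since $\|e_{t+1,i}\|\le q(\|e_{t,i}\|+\|g_{t,i}\|)$, gradients bounded by $G$ give $\|e_{t,i}\|\le\tau G$.

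Fix an integer $K\ge4$ with $T\le2^{K-1}$. For a sequence $z=(z_1,\dots,z_T)$, write $z_{(s,t]}=z_{s+1}+\dots+z_t$. The \emph{windows of level $c$} are the intervals $(j2^c,(j+1)2^c]$, and $\fl tc=2^c\lfloor t/2^c\rfloor$. We write $a\wedge b=\min\{a,b\}$.

\begin{definition}
For integers $c\ge0$ and $0\le t\le T$, and real $B\ge1$, let
\[
Q_{c,t}(z)=\sum_{j\ge0}\big\|z_{(j2^c\wedge t,\ (j+1)2^c\wedge t]}\big\|^2,\qquad
\|z\|_{[B]}=\max_{c:\,2^c\ge B}\sqrt{Q_{c,T}(z)}+\max_{t\le T}\|z_{(0,t]}\|.
\]
\end{definition}

Each $\sqrt{Q_{c,t}}$ is a seminorm, and $\|\cdot\|_{[B]}$ is a norm. It measures how much $z$ accumulates over windows of length at least $B$. Two cases will be used repeatedly:
\begin{align}
\EE\|z\|_{[B]}^2&\le4K\sum_t\EE\|z_t\|^2&&\text{if $z$ is a martingale difference sequence,}\label{eq:mart}\\
\|z\|_{[B]}&\le2E\sqrt{T/B}+4E&&\text{if $z_t=e_t-e_{t+1}$ with all $\|e_t\|\le E$.}\label{eq:tele}
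\end{align}
For \eqref{eq:mart}, note that $\EE Q_{c,T}=\sum_t\EE\|z_t\|^2$ and that all levels $c\ge K-1$ coincide, and apply Doob's inequality to the second maximum. For \eqref{eq:tele}, there are at most $1+T/B$ windows, and every interval sum has norm at most $2E$.

\subsection{\algo: One Learning Rate per Time Scale}

The server keeps the following statistics of the received sequence:
\[
m_{c,t}=h_{(\fl t{c+1},\,\fl tc]},\qquad v_{c,t}=Q_{c,\fl tc}(h),\qquad \hat v_{c,t}=\max_{s\le t}Q_{c,s}(h).
\]
Here $m_{c,t}$ is either zero or the sum over the last complete window of level $c$. The quantity $v_{c,t}$ is the AdaGrad accumulator for batch size $2^c$, and $\hat v_{c,t}$ also watches the unfinished window. For $0\le c\le K-1$, put $w_c=2-c/K$ and
\begin{equation}\label{eq:V}
V_{c,t}=\min_{0\le a\le c}\ \max\Big\{\epsilon^2,\ \ \hat v_{K,t},\ \ 36K\hat v_{a,t},\ \ \frac1K\sum_{b=a+1}^{K-1}v_{b,t}\Big\}.
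\end{equation}
Algorithm~\ref{alg} computes these quantities in a stream. Its \emph{coordinate-wise version} runs a separate one-dimensional copy of the server rule on each coordinate. Both versions need $\mathcal O(dK)$ memory and time per round at the server. The workers store only their residuals.

\begin{algorithm}[t]
\caption{\algo}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\theta_1$, radius $D>0$, stabilizer $\epsilon>0$, number of levels $K$
\State \textbf{Initialize}: $e_{1,i}=0$ for all $i$; \ $p_c=0$ and $v_c=\hat v_c=0$ for $c=0,\dots,K$
\For{$t=1,\dots,T$}
\State Each worker sends $\tilde g_{t,i}=\mathcal C(g_{t,i}+e_{t,i})$ and sets $e_{t+1,i}=e_{t,i}+g_{t,i}-\tilde g_{t,i}$
\State The server forms $h_t=\frac1n\sum_i\tilde g_{t,i}$
\For{$c=0,\dots,K$}
\State $p_c\gets p_c+h_t$; \quad $\hat v_c\gets\max\{\hat v_c,\ v_c+\|p_c\|^2\}$
\State \textbf{if} $2^c$ divides $t$ \textbf{then} $v_c\gets v_c+\|p_c\|^2$ and $p_c\gets0$
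\EndFor
\State For $c<K$, set $m_{c,t}=p_{c+1}-p_c$ and compute $V_{c,t}$ by \eqref{eq:V}
\State Broadcast $\theta_{t+1}=\theta_1-2D\sum_{c=0}^{K-1}w_c\,m_{c,t}/\sqrt{V_{c,t}}$
\EndFor
\end{algorithmic}
\end{algorithm}

To see the idea, note that $\sum_{c\ge k}m_{c,t}=h_{(0,\fl tk]}$. With a common learning rate, the levels $c\ge k$ would together perform gradient descent with batch size $2^k$. Rule \eqref{eq:V} lets the coarse levels keep a large learning rate when the fine levels are flooded with compression error. The factor $36K$ limits what is lost where the learning rates of neighboring levels differ. The decreasing weights $w_c$ produce a surplus that pays for this loss.

\textbf{Comparison with related methods.}
\begin{itemize}
\item \textbf{Comparison with \cite{lkl}.} The workers and the communication are the same. \comp\ uses second moments of level $0$ only. With one worker and Block-Sign, these are identical across a block, whatever the gradients are.
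\item \textbf{Comparison with batching.} One could freeze the model for $B$ rounds and run AdaGrad on the window sums. The right $B$ depends on the sizes of the true gradients and of the residuals, and it differs between coordinates. The server sees neither. Nor does it see the true losses that the usual aggregation over candidate values of $B$ would need.
\end{itemize}

\section{Convergence Analysis}

Our main result concerns the server rule alone. Proofs for this section are in Appendix~\ref{app:upper}.

\begin{Theorem}\label{thm:main}
Let the server of Algorithm~\ref{alg} receive an arbitrary sequence $h_1,\dots,h_T$, and put $\ell=K+\log(1+\sum_t\|h_t\|/\epsilon)$. Then $\|\theta_t-\theta_1\|\le8KD$ for all $t$. Moreover, for every sequence $g_1,\dots,g_T$ and every $u$ with $\|u-\theta_1\|\le D$,
\[
\sum_{t=1}^T\langle g_t,\theta_t-u\rangle\ \le\ 81\,\ell^2D\ \inf_{B\ge1}\Bigg\{\sqrt{B\sum_{t=1}^T\|g_t\|^2}\ +\ \|h-g\|_{[B]}\ +\ \epsilon\Bigg\}.
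\]
\end{Theorem}

For the coordinate-wise version and $\|u-\theta_1\|_\infty\le D$, one sums this bound over the coordinates, each with its own $B$. Taking $g=h$ and $B=1$ recovers \eqref{eq:ada} up to the factor $\ell^2$ and the stabilizer. The statement is deterministic, so $g$ and $h-g$ may depend on the entire run.

The infimum over $B$ is essential for compression. At $B=1$, the EF error is typically of order $\sqrt T$, and it need not be small for large $n$ or on coordinates with little noise. At larger $B$ it shrinks by \eqref{eq:tele}, while the sampling noise does not grow by \eqref{eq:mart}.

From now on $K=\mathcal O(\log T)$, and $\tO$ hides powers of logarithms of $T$, $1/\epsilon$ and the problem parameters.

\begin{Corollary}[Adversarial gradients]\label{cor:online}
Let Assumption~\ref{ass:q} hold, let the $g_{t,i}$ be arbitrary with $\|g_{t,i}\|\le G$, and put $S=\sum_t\|\bar g_t\|^2$. For $\|u-\theta_1\|\le D$,
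\[
\sum_{t=1}^T\langle\bar g_t,\theta_t-u\rangle\le\tO\Big(D\big(\sqrt S+(\tau^2G^2TS)^{1/4}+\tau G+\epsilon\big)\Big).
\]
If $T\ge\tau$ and $\epsilon\le G$, this is $\tO(DG\sqrt{(1+\tau)T})$.
\end{Corollary}

This has the $\sqrt{T/\delta}$ dependence of \cite{yang}, improves when the averaged gradients are small, and uses neither $q$ nor $G$. For the stochastic problem \eqref{eq:opt} we need two more assumptions.

\begin{assumption}[Bounded variance]\label{ass:var}
Given $\theta_t$ and the earlier rounds, the $g_{t,i}$ are independent over $i$, with mean $\nabla f_i(\theta_t)$ and $\EE\|g_{t,i}-\nabla f_i(\theta_t)\|^2\le\sigma^2$. Also $\frac1n\sum_i\|\nabla f_i(\theta_t)-\nabla f(\theta_t)\|^2\le\sigma_g^2$.
\end{assumption}

\begin{assumption}[Convexity and growth]\label{ass:cvx}
The function $f$ is convex, it has a minimizer $\theta^*$ with $\|\theta^*-\theta_1\|\le D$, and $\|\nabla f(\theta)\|^2\le G_0^2+2L(f(\theta)-f(\theta^*))$ for all $\theta$.
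\end{assumption}

This covers $L$-smooth functions ($G_0=0$) and $G_0$-Lipschitz functions ($L=0$). In the non-smooth case, $\nabla f=\frac1n\sum_i\nabla f_i$ denotes a fixed choice of subgradient. Let $\bar\theta_T=\frac1T\sum_{t\le T}\theta_t$.

\begin{Theorem}\label{thm:cvx}
Put $E=\sqrt{2\tau}\,\sigma+\tau\sigma_g$. Under Assumptions~\ref{ass:q} to~\ref{ass:cvx}, Algorithm~\ref{alg} satisfies
\begin{align*}
\EE f(\bar\theta_T)-f(\theta^*)\le\tO\Big(&\frac{D\sigma}{\sqrt{nT}}+\frac{D\sqrt{(1+\tau)G_0^2+G_0E}}{\sqrt T}\\
&+\frac{(LD^4E^2)^{1/3}}{T^{2/3}}+\frac{(1+\tau)LD^2+D(E+\epsilon)}{T}\Big).
\end{align*}
\end{Theorem}

\textbf{Linear Speedup.} For smooth $f$ the second term vanishes. With the other parameters fixed, the first term dominates once $T$ is of order $n^3$. Apart from logarithms and the term $D(E+\epsilon)/T$, the whole bound is then that of tuned distributed EF-SGD \cite{stich20}. \algo\ is given none of $L,G_0,\sigma,\sigma_g,q$, and the stochastic gradients need not be bounded.

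\textbf{Coordinate-wise Adaptivity.} A compressor may move error from noisy coordinates to quiet ones. The next result shows that this does not affect the leading term. As in \cite{lkl}, we now assume bounded stochastic gradients.

\begin{assumption}\label{ass:coord}
We have $\|g_{t,i}\|\le G$, and the $j$-th coordinate of $g_{t,i}$ has conditional variance at most $\sigma_j^2$.
\end{assumption}

\begin{Theorem}\label{thm:coord}
Let Assumptions~\ref{ass:q}, \ref{ass:var} and~\ref{ass:coord} hold. Let $f$ be convex with a minimizer $\theta^*$ such that $\|\theta^*-\theta_1\|_\infty\le D$. Suppose that $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac12\sum_jL_jy_j^2$ for all $x,y$, with $L_j>0$, and put $L_\Sigma=\sum_jL_j$. Then coordinate-wise \algo\ satisfies
\[
\EE f(\bar\theta_T)-f(\theta^*)\le\tO\Big(\frac{D\sum_j\sigma_j}{\sqrt{nT}}+\frac{(dL_\Sigma D^4\tau^2G^2)^{1/3}}{T^{2/3}}+\frac{L_\Sigma D^2+dD(\tau G+\epsilon)}{T}\Big).
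\]
\end{Theorem}

The first term is that of full-precision AdaGrad with batch size $n$ \cite{liu}. It has no polynomial dependence on $d$, $\tau$ or $G$.

\textbf{Non-convex Objectives.} Theorem~\ref{thm:main} can be used in the conversion of Cutkosky, Mehta and Orabona \cite{o2nc}. Split the rounds into epochs $I_1,\dots,I_J$ of length $W$. In each epoch, restart the coordinate-wise server rule from the point $0$, and call its iterates $\Delta_t$. Set $x_t=x_{t-1}+\Delta_t$ and query the workers at $\theta_t=x_{t-1}+U_t\Delta_t$, with $U_t$ independent and uniform on $[0,1]$. Now $D$ plays the role of the learning rate of Adam.

\begin{Corollary}\label{cor:noncvx}
Let $f$ be continuously differentiable and bounded below, and put $G_j^2=\frac1T\sum_t\EE[\partial_jf(\theta_t)^2]$. Under Assumptions~\ref{ass:q}, \ref{ass:var} and~\ref{ass:coord}, for all $D$ and $W$,
\begin{align*}
\frac1J\sum_{m=1}^J\EE\Big\|\frac1W\sum_{t\in I_m}\nabla f(\theta_t)\Big\|_1\le{}&\frac{f(x_0)-\inf f}{DT}\\
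&+\tO\Big(\sum_{j=1}^d\Big[\frac{\sigma_j}{\sqrt{nW}}+\frac{G_j+\sqrt{\tau GG_j}}{\sqrt W}+\frac{\tau G+\epsilon}{W}\Big]\Big).
\end{align*}
\end{Corollary}

The points of an epoch lie within $\ell_\infty$-distance $8KDW$ of each other, so the left side measures Goldstein stationarity at that radius. Compression enters the $1/\sqrt W$ terms only in a product with the true gradients seen along the run.

\section{Lower Bounds}

Proofs for this section are in Appendix~\ref{app:lower}.

\subsection{Squared Messages Lose Adaptivity}

\begin{definition}
A server is of \textbf{Adam type} if $\theta_{t+1}=\theta_t-\psi_t(h_1^2,\dots,h_t^2)\odot\sum_{s\le t}\beta_{t,s}h_s$. Squares and $\odot$ are entrywise. The maps $\psi_t$ into $\mathbb R^d$ and the numbers $\beta_{t,s}$ are arbitrary, and may depend on $d$ and $T$.
\end{definition}

The class contains momentum SGD, AdaGrad, Adam and AMSGrad, hence \comp, with any hyper-parameters and any preset schedule.

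\begin{Theorem}\label{thm:sep}
Let $d\ge4$, let $T\ge d^3$ be even, and let $\theta_1=0$ and $u=(-1,\dots,-1)$. Consider two workers that use Block-Sign with one block. There are random gradients $g_{t,i}$ of norm $\mathcal O(d)$, not depending on the server, such that $R=\sum_t\langle\bar g_t,\theta_t-u\rangle$ satisfies the following.
\begin{enumerate}
\item[(i)] Every server of Adam type has $\EE R\ge\sqrt{(d-2)T}$.
\item[(ii)] The full-precision bound \eqref{eq:ada} with $D=1$ is $\mathcal O(\sqrt T)$.
\item[(iii)] Coordinate-wise \algo\ with $D=\epsilon=1$ has $R\le\tO(\sqrt T)$ almost surely.
\end{enumerate}
\end{Theorem}

\subsection{Optimality in the Compression Level}

The worst-case bound of Corollary~\ref{cor:online} is tight up to logarithms, even for servers that know the compressor. The proof adapts the blocking argument for delayed feedback \cite{wo}.

\begin{Proposition}\label{prop:lb}
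Let $1/\sqrt2\le q<1$ and $T\ge3(1+\tau)$. There are a compressor on $\mathbb R^2$ satisfying Assumption~\ref{ass:q} and random gradients of norm $G$ for two workers such that every server has
\[
\EE\max_{\|u-\theta_1\|\le D}\sum_{t=1}^T\langle\bar g_t,\theta_t-u\rangle\ge\tfrac18DG\sqrt{(1+\tau)T}.
\]
\end{Proposition}

\subsection{Discussion}

Like AdaGrad, \algo\ needs a radius $D$ for its convex guarantees. Its iterates may exceed that radius by a logarithmic factor. Our rates are not accelerated, and we do not claim that their lower-order terms are optimal. We do not know how much of the factor $\ell^2$ is necessary. The constants in \eqref{eq:V} were chosen for the proof, and we have not tested the method numerically.

\section{Conclusion}

Error feedback can erase from the squared messages the information that adaptive methods rely on. That information remains in the window sums, at a time scale unknown to the server. With one learning rate per scale, the server competes with the best scale in hindsight. The architecture of \comp, in which workers hold nothing but a residual, therefore supports the data-dependent guarantees of adaptive optimization under any deterministic contractive compressor.

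\appendix

\section{Proof of Convergence Results}\label{app:upper}

The lemmas used below are stated and proved in Section~\ref{app:lem}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:basic} gives $\|m_{c,t}\|\le2\sqrt{V_{c,t}}$. Since $w_c\le2$, it follows that $\|\theta_t-\theta_1\|\le8KD$.

Fix $B\ge1$, and let $k=\min\{\lceil\log_2B\rceil,K-1\}$ and $\xi=h-g$. Put
\[
Z=\sqrt{2^k\textstyle\sum_t\|g_t\|^2},\qquad N=\max_{k\le c\le K-1}\sqrt{Q_{c,T}(\xi)},\qquad M=\max_{t\le T}\|\xi_{(0,t]}\|.
\]
Then $2^k\le2B$. Also $N+M=\|\xi\|_{[B]}$, because $Q_{c,T}$ is the same for all $c\ge K-1$. For a sequence $z$, define
\begin{equation}\label{eq:P}
P_c(z)=\sum_{t=1}^T\frac{\langle z_t,m_{c,t-1}\rangle}{\sqrt{V_{c,t-1}}},\qquad \omega_c(z)=\max_{1\le t\le T}\big\|z_{(\fl{t-1}c,\,t]}\big\|.
\end{equation}
By the update rule, the regret equals $-2D\sum_cw_cP_c(g)+\langle g_{(0,T]},\theta_1-u\rangle$. We substitute $g=h-\xi$ in the last term and at the levels $c\ge k$, and obtain
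\begin{align*}
\frac1D\sum_t\langle g_t,\theta_t-u\rangle\le{}&\underbrace{4\sum_{c<k}|P_c(g)|}_{I}+\underbrace{4\sum_{c=k}^{K-1}|P_c(\xi)|}_{II}\\
&+\underbrace{\|h_{(0,T]}\|-2\sum_{c=k}^{K-1}w_cP_c(h)}_{III}+M.
\end{align*}

\textbf{Bounding term I.} By Cauchy--Schwarz, $\sqrt{Q_{c,t}(g)}$ and $\omega_c(g)$ are at most $2^{(c-k)/2}Z$. We have $\sum_{c<k}2^{(c-k)/2}<2.5$ and $\ell\ge4$, so Lemma~\ref{lem:stab} gives $I\le30\ell Z\le8\ell^2Z$.

\textbf{Bounding term II.} Since $\omega_c(\xi)\le2M$ and $K\le\ell$, Lemma~\ref{lem:stab} gives $II\le\ell^2(4N+16M)$.

\textbf{Bounding term III.} The sum $Q_{k,t}(\xi)$ consists of complete windows, which also occur in $Q_{k,T}(\xi)$, and at most one partial window. Hence for every $t$,
\[
\sqrt{Q_{k,t}(h)}\le\sqrt{Q_{k,t}(g)}+\sqrt{Q_{k,t}(\xi)}\le Z+N+2M.
\]
Lemma~\ref{lem:gain} then gives $III\le32\ell^2(Z+N+2M+\epsilon)$.

The total is at most $\ell^2(40Z+36N+81M+32\epsilon)$. The theorem follows because $40\sqrt2\le81$.
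\end{proof}

\subsection{Proofs of the Distributed Rates}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
We may assume $S>0$. By \eqref{eq:h} and \eqref{eq:tele}, $\|h-\bar g\|_{[B]}\le2\tau G\sqrt{T/B}+4\tau G$. Also $\|h_t\|\le(1+2\tau)G$, which bounds $\ell$. Apply Theorem~\ref{thm:main} with $B=\max\{1,\tau G\sqrt{T/S}\}$. The last claim follows from $S\le G^2T$.
\end{proof}

In the stochastic setting, write $\mu_t=\nabla f(\theta_t)$, $\zeta_t=\bar g_t-\mu_t$ and $\chi_t=\bar e_t-\bar e_{t+1}$. Then $h-\mu=\zeta+\chi$, and $\zeta$ is a martingale difference sequence with $\EE\|\zeta_t\|^2\le\sigma^2/n$. Let $\mathcal R=\sum_t\EE[f(\theta_t)-f(\theta^*)]$. For convex $f$,
\[
T\big(\EE f(\bar\theta_T)-f(\theta^*)\big)\le\mathcal R\le\EE\sum_t\langle\mu_t,\theta_t-\theta^*\rangle.
\]
The quantity $\mathcal R$ is finite because the iterates are bounded.

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
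We first control $\ell$. Since $\|\theta_t-\theta^*\|\le9KD$, Assumption~\ref{ass:cvx} gives $\|\mu_t\|^2\le G_0^2+18KLD\|\mu_t\|$, so $\|\mu_t\|\le G_0+18KLD$. Summing the recursion for the residuals gives $\sum_{t\le T+1}\|e_{t,i}\|\le\tau\sum_{t\le T}\|g_{t,i}\|$. Therefore
\[
\EE\sum_t\|h_t\|\le\bar H:=(1+2\tau)T(G_0+18KLD+\sigma+\sigma_g).
\]
The map $x\mapsto(K+\log(1+x))^4$ is concave on $[0,\infty)$ because $K\ge3$. So $\EE\ell^4\le(K+\log(1+\bar H/\epsilon))^4$.

Fix $B\ge1+\tau$. Apply Theorem~\ref{thm:main} with $g=\mu$, and separate $\ell^2$ by Cauchy--Schwarz. Bound $\zeta$ by \eqref{eq:mart} and $\chi$ by Lemma~\ref{lem:ef}, and use $\tau\le B$. With some $\Lambda=\tO(1)$, this gives
\[
\mathcal R\le\Lambda D\Big(\sqrt{B\,\EE\textstyle\sum_t\|\mu_t\|^2}+\sigma\sqrt{T/n}+E\sqrt{T/B}+E+\epsilon\Big).
\]
Now $\EE\sum_t\|\mu_t\|^2\le G_0^2T+2L\mathcal R$ and $\Lambda D\sqrt{2BL\mathcal R}\le\mathcal R/2+\Lambda^2BLD^2$. Hence
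\[
\mathcal R\le\tO\Big(BLD^2+DG_0\sqrt{BT}+DE\sqrt{T/B}+D\sigma\sqrt{T/n}+D(E+\epsilon)\Big).
\]
The case $G_0=L=0$ is trivial. Otherwise take
\[
B=\max\Big\{1+\tau,\ \min\big\{E/G_0,\ (E\sqrt T/(LD))^{2/3}\big\}\Big\},
\]
omitting an entry whose denominator is zero. The first three terms are then at most a constant times
\[
(1+\tau)LD^2+DG_0\sqrt{(1+\tau)T}+D\sqrt{G_0ET}+(LD^4E^2T)^{1/3}.
\]
Dividing by $T$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
In every coordinate, $\ell\le K+\log(1+(1+2\tau)GT/\epsilon)$. Fix $B\ge1$, and let $2^k$ be the least power of two that is at least $B$. Let $\mathcal G$ consist of $T$ and the multiples of $2^k$ in $[1,T]$, so that $|\mathcal G|\le1+T/B$. Windows of level $c\ge k$, truncated at $T$, have their endpoints in $\mathcal G\cup\{0\}$. Since $\bar e_1=0$,
\begin{equation}\label{eq:grid}
\|\chi\|_{[B]}\le2\Big(\sum_{t\in\mathcal G}\|\bar e_{t+1}\|^2\Big)^{1/2}+\max_{t\le T}\|\bar e_{t+1}\|.
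\end{equation}
The same holds in each coordinate. By Cauchy--Schwarz and $\|\bar e_t\|\le\tau G$,
\[
\sum_j\|\chi_{\cdot,j}\|_{[B]}\le2\tau G\sqrt{d(1+T/B)}+d\tau G.
\]
Minimizing the smoothness inequality over $y$ gives $\sum_j\mu_{t,j}^2/L_j\le2(f(\theta_t)-f(\theta^*))$. Thus $\sum_j(\EE\sum_t\mu_{t,j}^2)^{1/2}\le\sqrt{2L_\Sigma\mathcal R}$. Summing Theorem~\ref{thm:main} over the coordinates and using \eqref{eq:mart},
\[
\mathcal R\le\tO(D)\Big(\sqrt{BL_\Sigma\mathcal R}+\sqrt{T/n}\sum_j\sigma_j+\tau G\sqrt{dT/B}+d(\tau G+\epsilon)\Big).
\]
As before, the first term contributes $\tO(BL_\Sigma D^2)$. Take $B=\max\{1,(\tau G\sqrt{dT}/(L_\Sigma D))^{2/3}\}$ and divide by $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noncvx}]
Averaging over $U_t$ gives $\EE\langle\mu_t,\Delta_t\rangle=\EE[f(x_t)-f(x_{t-1})]$. With $u_m=-D\sign(\sum_{t\in I_m}\mu_t)$, it follows that
\[
D\sum_m\EE\Big\|\sum_{t\in I_m}\mu_t\Big\|_1\le f(x_0)-\inf f+\sum_m\EE\sum_{t\in I_m}\langle\mu_t,\Delta_t-u_m\rangle.
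\]
Apply Theorem~\ref{thm:main}, \eqref{eq:mart} and \eqref{eq:tele} in each epoch, and then Cauchy--Schwarz over the epochs. For any $B_j\ge1$, coordinate $j$ contributes to the last sum at most
\[
\tO(DJ)\Big(G_j\sqrt{B_jW}+\sigma_j\sqrt{W/n}+\tau G\sqrt{W/B_j}+\tau G+\epsilon\Big).
\]
It contributes zero if $G_j=0$. Otherwise take $B_j=\max\{1,\tau G/G_j\}$. Finally divide by $DT=DJW$.
\end{proof}

\subsection{Intermediate Lemmata}\label{app:lem}

Write $H=\sum_t\|h_t\|$ and $Q_{c,t}=Q_{c,t}(h)$. Note that $Q_{K,t}=\|h_{(0,t]}\|^2$.

\begin{Lemma}\label{lem:basic}
The quantity $V_{c,t}$ is nondecreasing in $t$ and nonincreasing in $c$, with $V_{c,0}=\epsilon^2$. Furthermore:
\begin{enumerate}
\item[(a)] $\|h_{(s,s']}\|\le2\sqrt{V_{c,t}}$ for $s\le s'\le t$;
\item[(b)] $v_{c,t}\le KV_{c,t}$;
\item[(c)] $\sqrt{V_{c,T}}\le\epsilon e^\ell$ and $6\sqrt{K\hat v_{c,T}}\le\epsilon e^\ell$.
\end{enumerate}
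\end{Lemma}

\begin{proof}
Monotonicity is clear from \eqref{eq:V}. Part (a) follows from $V_{c,t}\ge\hat v_{K,t}$. For (b), use the last entry of the maximum in \eqref{eq:V} when $a<c$, and the third entry when $a=c$. For (c), all $v$'s and $\hat v$'s are at most $H^2$, and $\max\{\epsilon,6\sqrt KH\}\le e^K(\epsilon+H)=\epsilon e^\ell$.
\end{proof}

The next lemma says that level $c$ reacts to a sequence essentially only through its window sums at level $c$.

\begin{Lemma}\label{lem:stab}
For every sequence $z$ and $0\le c\le K-1$, the quantities in \eqref{eq:P} satisfy
\[
|P_c(z)|\le\ell\Big(\sqrt{Q_{c,T}(z)}+2\omega_c(z)\Big).
\]
\end{Lemma}

\begin{proof}
Let $\alpha_t=V_{c,t-1}^{-1/2}$, which is nonincreasing. Split $(0,T]$ into windows $(b,b']$ of level $c$, truncating the last one. On such a window $m_{c,t-1}=m_{c,b}$. Summation by parts gives
\[
P_c(z)=\sum_{(b,b']}\alpha_{b'}\langle z_{(b,b']},m_{c,b}\rangle+\sum_{(b,b']}\ \sum_{b<t<b'}(\alpha_t-\alpha_{t+1})\langle z_{(b,t]},m_{c,b}\rangle.
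\]
For the first sum, we have $m_{c,0}=0$, and $\|m_{c,b}\|^2\le v_{c,b}-v_{c,b-2^c}$ for $b>0$. By Lemma~\ref{lem:basic}(b), $\alpha_{b'}^{-2}\ge V_{c,b}\ge(\epsilon^2+v_{c,b})/(2K)$. Using $1-x\le\log(1/x)$,
\[
\sum_{(b,b']}\alpha_{b'}^2\|m_{c,b}\|^2\le2K\log(1+H^2/\epsilon^2)\le4K\log(1+H/\epsilon)\le\ell^2.
\]
By Cauchy--Schwarz, the first sum is at most $\ell\sqrt{Q_{c,T}(z)}$ in absolute value.

In the second sum, $\|m_{c,b}\|\le2/\alpha_t$ by Lemma~\ref{lem:basic}(a). Its absolute value is therefore at most
\[
2\omega_c(z)\sum_{t<T}\Big(1-\frac{\alpha_{t+1}}{\alpha_t}\Big)\le2\omega_c(z)\log\frac{\alpha_1}{\alpha_T}\le2\ell\,\omega_c(z),
\]
where the last step is Lemma~\ref{lem:basic}(c).
\end{proof}

The following lemma is the core of the analysis. For every $k$ simultaneously, the levels $c\ge k$ have the regret of AdaGrad with batch size $2^k$, up to logarithmic factors.

\begin{Lemma}\label{lem:gain}
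For $0\le k\le K-1$ and $A=\sqrt{\hat v_{k,T}}$,
\[
2\sum_{c=k}^{K-1}w_cP_c(h)\ge\|h_{(0,T]}\|-32\ell^2(A+\epsilon).
\]
\end{Lemma}

\begin{proof}
Put $s=\|h_{(0,T]}\|$ and $r_0=\max\{\epsilon,6\sqrt KA\}$. Each $h_t$ is the difference of two initial sums of a window of level $k$, so $\|h_t\|\le2A$.

\textbf{Step 1: reduction to stopping times.} We have $Q_{c,t}-Q_{c,t-1}=\|h_t\|^2+2\langle h_t,h_{(\fl{t-1}c,\,t-1]}\rangle$. Subtracting this from the same identity at level $c+1$ gives
\begin{equation}\label{eq:id}
2\langle h_t,m_{c,t-1}\rangle=(Q_{c+1,t}-Q_{c,t})-(Q_{c+1,t-1}-Q_{c,t-1}).
\end{equation}
For $r\ge\epsilon$, let $t_c=t_c(r)$ be the first $t\le T$ with $V_{c,t}>r^2$, or $T$ if there is none. By Lemma~\ref{lem:basic}, $1\le t_k\le\dots\le t_{K-1}$. For $1\le t\le T$, we have $V_{c,t-1}\le r^2$ exactly when $t\le t_c$. Insert $V^{-1/2}=\int_\epsilon^\infty\mathbf 1\{V\le r^2\}\,r^{-2}dr$ into \eqref{eq:P} and sum \eqref{eq:id} over $t\le t_c$. This yields
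\begin{equation}\label{eq:cake}
2\sum_{c=k}^{K-1}w_cP_c(h)=\int_\epsilon^\infty\frac{\Gamma(r)}{r^2}\,dr,\qquad\Gamma(r):=\sum_{c=k}^{K-1}w_c\big(Q_{c+1,t_c}-Q_{c,t_c}\big).
\end{equation}

\textbf{Step 2: telescoping over levels.} Let $\mathcal J=\{k\}\cup\{c>k:t_c>t_{c-1}\}$. For $k<c<K$, level $c$ enters $\Gamma(r)$ through $w_{c-1}Q_{c,t_{c-1}}-w_cQ_{c,t_c}$. This equals $Q_{c,t_{c-1}}/K$ when $c\notin\mathcal J$. Since $1\le w_c\le2$,
\begin{equation}\label{eq:tel}
\Gamma(r)\ge Q_{K,t_{K-1}}+\frac1K\sum_{c=k+1}^{K-1}Q_{c,t_{c-1}}-2\sum_{c\in\mathcal J}Q_{c,t_c}.
\end{equation}
Let $c\in\mathcal J\setminus\{k\}$. Then $t_{c-1}\le t_c-1<T$, so $V_{c-1,t_c-1}>r^2\ge V_{c,t_c-1}$. The minimum defining $V_{c,t_c-1}$ is therefore attained at $a=c$, and
\begin{equation}\label{eq:small}
Q_{c,t_c-1}\le\frac{r^2}{36K}\qquad\text{for }c\in\mathcal J\setminus\{k\}.
\end{equation}

\textbf{Step 3: the range $r\ge r_0$.} Here $A\le r/(6\sqrt K)$. For $c\in\mathcal J\setminus\{k\}$, inequality \eqref{eq:small} gives
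\[
\sqrt{Q_{c,t_c}}\le\sqrt{Q_{c,t_c-1}}+2A\le\frac r{2\sqrt K}.
\]
The final bound also holds for $c=k$, since $Q_{k,t_k}\le A^2$. So the subtracted term in \eqref{eq:tel} is at most $r^2/2$.

If $V_{k,t_k}\le r^2$, then all $t_c=T$ and $\mathcal J=\{k\}$, and \eqref{eq:tel} gives $\Gamma(r)\ge s^2-2A^2$.

If $V_{k,t_k}>r^2$, take $a=k$ in \eqref{eq:V}. The first and third entries of the maximum are at most $r_0^2$, so one of the other two exceeds $r^2$.
\begin{itemize}
\item Suppose $\hat v_{K,t_k}>r^2$. Then $t_c=t_k$ for all $c\ge k$. Since $\hat v_{K,t_k-1}\le V_{k,t_k-1}\le r^2$, we get $Q_{K,t_{K-1}}>r^2$.
\item Suppose $\frac1K\sum_{c=k+1}^{K-1}v_{c,t_k}>r^2$. Since $Q_{c,t_{c-1}}\ge v_{c,t_{c-1}}\ge v_{c,t_k}$, the middle term of \eqref{eq:tel} exceeds $r^2$.
\end{itemize}
In both cases $\Gamma(r)\ge r^2/2$.

Thus $\Gamma(r)\ge\frac12(r\wedge s)^2-2A^2$ for all $r\ge r_0$. As $\int_0^\infty(r\wedge s)^2r^{-2}dr=2s$,
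\begin{equation}\label{eq:large}
\int_{r_0}^\infty\frac{\Gamma(r)}{r^2}\,dr\ge s-\frac{r_0}2-\frac{2A^2}{r_0}\ge s-r_0.
\end{equation}

\textbf{Step 4: the range $\epsilon\le r<r_0$.} We split off the last round of each level. By \eqref{eq:id},
\[
\Gamma(r)=\sum_{c=k}^{K-1}w_c\big(Q_{c+1,t_c-1}-Q_{c,t_c-1}\big)+2\sum_{c=k}^{K-1}w_c\langle h_{t_c},m_{c,t_c-1}\rangle.
\]
By Lemma~\ref{lem:basic}(a), $\|m_{c,t_c-1}\|\le2r$, so the second part is at least $-16KAr$. The telescoping of Step 2 applies to the times $t_c-1$ with the same set $\mathcal J$. Hence the first part is at least $-2\sum_{c\in\mathcal J}Q_{c,t_c-1}$. Lemma~\ref{lem:basic}(a,b) gives $Q_{k,t_k-1}\le(K+4)r^2\le2Kr^2$. Together with \eqref{eq:small}, this shows $\Gamma(r)\ge-5Kr^2-16KAr$. Since $\log(r_0/\epsilon)\le\ell$ by Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:smallr}
\int_\epsilon^{r_0}\frac{\Gamma(r)}{r^2}\,dr\ge-5Kr_0-16K\ell A.
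\end{equation}

Finally, $K\ge4$ gives $r_0\le\epsilon+3KA$ and $3(5K+1)\le16K$. Therefore
\[
(5K+1)r_0+16K\ell A\le32\ell^2(A+\epsilon).
\]
Combining this with \eqref{eq:cake}, \eqref{eq:large} and \eqref{eq:smallr} proves the lemma.
\end{proof}

The last lemma controls the residuals using only variances. Its point is that the random fluctuations of their average size are reduced by the number of workers.

\begin{Lemma}\label{lem:ef}
Under Assumptions~\ref{ass:q} and~\ref{ass:var}, for $B\ge1+\tau$ and $E=\sqrt{2\tau}\,\sigma+\tau\sigma_g$,
\[
\EE\|\chi\|_{[B]}^2\le\mathcal O\Big(E^2(1+T/B)+\tau\,\EE\sum_t\|\mu_t\|^2+\frac{T\sigma^2}n\Big).
\]
\end{Lemma}

\begin{proof}
We may assume $q>0$. Let $\rho=\sigma\sqrt{\tau/2}$ and $\phi(x)=\sqrt{\|x\|^2+\rho^2}$, and read $\sigma^2/\rho$ as $0$ if $\sigma=0$. The function $\phi$ is convex, $1$-Lipschitz and increasing in $\|x\|$. Hence
\[
\phi(e_{t+1,i})\le q\,\phi(e_{t,i}+g_{t,i})+(1-q)\rho.
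\]
By Jensen's inequality, the conditional mean of $\phi(e_{t,i}+g_{t,i})$ is at most
\[
\sqrt{\phi(e_{t,i}+\nabla f_i(\theta_t))^2+\sigma^2}\le\phi(e_{t,i})+\|\nabla f_i(\theta_t)\|+\frac{\sigma^2}{2\rho}.
\]
The deviations from these means are conditionally independent over $i$, and each has variance at most $\sigma^2$. Their average $\nu_t$ is thus a martingale difference with $\EE\nu_t^2\le\sigma^2/n$. For $\Phi_t=\frac1n\sum_i\phi(e_{t,i})$ we obtain
\[
\Phi_{t+1}-\rho\le q\Big(\Phi_t-\rho+\|\mu_t\|+\sigma_g+\frac{\sigma^2}{2\rho}+\nu_t\Big),\qquad\Phi_1=\rho.
\]
Unroll this recursion, and use $\|\bar e_t\|\le\Phi_t$ and $\rho+\tau\sigma^2/(2\rho)=\sqrt{2\tau}\,\sigma$. This gives
\[
\|\bar e_{t+1}\|\le E+a_t+b_t,\qquad a_t=\sum_{s\le t}q^{t+1-s}\|\mu_s\|,\qquad b_t=\sum_{s\le t}q^{t+1-s}\nu_s.
\]

We insert this into \eqref{eq:grid}, which holds for any residuals. Since $q^B\le q^{1/(1-q)}\le1/e$, we have $\sum_{t\in\mathcal G,\,t\ge s}q^{t+1-s}\le3$ for every $s$. By Cauchy--Schwarz, $a_t^2\le\tau\sum_{s\le t}q^{t+1-s}\|\mu_s\|^2$. So both $\sum_{t\in\mathcal G}a_t^2$ and $\max_ta_t^2$ are at most $3\tau\sum_s\|\mu_s\|^2$.

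By orthogonality, $\EE\sum_{t\in\mathcal G}b_t^2\le3T\sigma^2/n$. Summation by parts gives $|b_t|\le2\max_s|\nu_{(0,s]}|$, so Doob's inequality yields $\EE\max_tb_t^2\le16T\sigma^2/n$. The constant part contributes $\mathcal O(E^2|\mathcal G|)$, and $|\mathcal G|\le1+T/B$.
\end{proof}

\section{Proof of Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:sep}}

\begin{proof}
\textbf{The instance.} Let $p=d-2$ and $\gamma=(p(T-1))^{-1/2}$, so that $p\gamma<1$. One of the first $d-1$ coordinates, chosen uniformly, is \emph{noisy}, and the other $p$ are \emph{quiet}. On these coordinates the two workers have the same gradients.
\begin{itemize}
\item On the noisy coordinate, the gradients are a uniformly random sequence of signs with sum zero.
\item On each quiet coordinate, the first gradient is uniform on $\mathcal I=(\gamma-1,\gamma+1)$, and all later gradients equal $\gamma$.
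\end{itemize}
Let $y_t=g_{t,i}+e_{t,i}$ denote the input to the compressor. The gradient in coordinate $d$ is chosen so that $y_{t,d}=\pm(d-\sum_{j<d}|y_{t,j}|)$, with sign $+$ for worker 1 and sign $-$ for worker 2.

We claim that, almost surely, $y_{t,j}=\pm1$ on the noisy coordinate, that $y_{t,j}$ is uniform on $\mathcal I$ on quiet coordinates, and that $\mathcal C(y_t)=\sign(y_t)$. The first two statements hold at $t=1$. If they hold at time $t$, then $\sum_{j<d}|y_{t,j}|\le1+p(1+\gamma)<d$. So $\|y_t\|_1=d$ and $\mathcal C(y_t)=\sign(y_t)$. The noisy coordinate leaves no residual. A quiet coordinate evolves by $y\mapsto y-\sign(y)+\gamma$. This map translates $(0,\gamma+1)$ onto $(\gamma-1,2\gamma)$ and $(\gamma-1,0)$ onto $(2\gamma,\gamma+1)$, so it preserves the uniform law. The claim follows by induction.

Consequently $h_{t,j}=\bar g_{t,j}$ on the noisy coordinate. On quiet coordinates, $h_{t,j}=\pm1$ has mean $\gamma$, and the residuals are at most $1$ in absolute value. In coordinate $d$ the workers cancel, so $h_{t,d}=\bar g_{t,d}=0$, and their gradients are at most $2d$ in absolute value.

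\textbf{Part (i).} We have $h_t^2=(1,\dots,1,0)$ for all $t$. A server of Adam type therefore has $\theta_{t,j}=-\sum_{s<t}\lambda_{t,s,j}h_{s,j}$, with deterministic coefficients that do not depend on which coordinate is noisy. Let $\Lambda_j=\sum_{s<t\le T}\lambda_{t,s,j}$.

If $j$ is noisy, then $\EE[h_{s,j}h_{t,j}]=-1/(T-1)$ for $s\ne t$, so its expected regret is $\Lambda_j/(T-1)$. If $j$ is quiet, then, since $\theta_1=0$, its expected regret is $\gamma T-\gamma^2\Lambda_j$. By the choice of $\gamma$, the terms in $\Lambda_j$ cancel:
\[
\EE R=\sum_{j=1}^{p+1}\frac1{p+1}\Big(\frac{\Lambda_j}{T-1}+p\gamma T-p\gamma^2\Lambda_j\Big)=p\gamma T\ge\sqrt{pT}.
\]

\textbf{Part (ii).} Since $\gamma^2T\le1$, we have $\sum_j(\sum_t\bar g_{t,j}^2)^{1/2}\le\sqrt T+\sqrt5\,p=\mathcal O(\sqrt T)$.

\textbf{Part (iii).} Coordinate $d$ contributes zero. On the noisy coordinate, Theorem~\ref{thm:main} with $B=1$ gives $\tO(\sqrt T)$. On a quiet coordinate, replacing the first gradient by $\gamma$ in the definition of $R$ changes it by at most $1$. The partial sums of $h_{t,j}-\gamma$ are at most $2$ in absolute value. Theorem~\ref{thm:main} with $g_t\equiv\gamma$ and $B=1/\gamma$, together with \eqref{eq:tele}, gives $\tO(\sqrt{\gamma T}+1)$. The quiet coordinates thus contribute $\tO(p^{3/4}T^{1/4}+p)$, which is $\tO(\sqrt T)$ because $T\ge d^3$.
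\end{proof}

\subsection{Proof of Proposition~\ref{prop:lb}}

\begin{proof}
Let $\rho=2q^2-1\in[0,1)$ and $\kappa=1/(1-\rho)$. Then $\kappa\ge1$ and $(1+\tau)/4\le\kappa\le(1+\tau)/2$. Define $\mathcal C$ by
\[
x-\mathcal C(x)=\big(x_1\mathbf 1\{|x_1|\le|x_2|\},\ \rho x_2\big).
\]
If $|x_1|\le|x_2|$, then $x_1^2+\rho^2x_2^2\le x_1^2+\rho x_2^2\le q^2\|x\|^2$. Otherwise $\rho^2x_2^2\le q^2\|x\|^2$. So Assumption~\ref{ass:q} holds. Since $\mathcal C$ is homogeneous, we may take $G=\sqrt2$.

The workers have gradients $(z_t,1)$ and $(z_t,-1)$. Here $z_t$ is a uniform sign that stays fixed during a phase and is redrawn independently for the next one. A phase ends with the round in which the first coordinate is transmitted. At time $t$, the second coordinate of the input to $\mathcal C$ has absolute value $\kappa(1-\rho^t)$. So a phase ends when its length first exceeds this number, and the phases are deterministic.

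The sign of a phase is revealed only after all iterates of that phase have been chosen. Hence $\EE\sum_t\langle\bar g_t,\theta_t-\theta_1\rangle=0$, and the expected regret equals $D\,\EE|\sum_tz_t|$.

Every phase has length at most $\kappa+1\le2\kappa$. A phase that ends at a time $t\ge\kappa$ has length at least $\kappa(1-1/e)\ge\kappa/2$. Complete phases of this kind cover at least $T-3\kappa\ge T/2$ rounds. So the squared lengths of the phases sum to at least $\kappa T/4$. Khintchine's inequality, with its sharp constant $1/\sqrt2$, gives
\[
\EE\Big|\sum_tz_t\Big|\ge\sqrt{\kappa T/8}\ge\sqrt{(1+\tau)T/32}=\tfrac18G\sqrt{(1+\tau)T}.\qedhere
\]
\end{proof}

\end{document}
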